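# Lexicographic Lipschitz Bandits: Joint Zooming, Nonlinear Trade-offs and the Exact Price of Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Lipschitz bandits with $m$ lexicographically ordered objectives. Given a finite bound $\lambda$ on the local trade-off $\lambda_*$, Xue et al. (2025) obtained regret $\widetilde O(\Lambda^i(\lambda)T^{(d_z^i+1)/(d_z^i+2)})$ on objective $i$, where $\Lambda^i(\lambda)=1+\lambda+\cdots+\lambda^{i-1}$ and $d_z^i$ is the zooming dimension of that objective. First, we replace $d_z^i$ by $\min\{d_z^i,d_\wedge\}$, where the joint dimension $d_\wedge$ counts only arms that are near-optimal in all objectives. This can reduce the regret from $T^{m/(m+1)}$ to $\sqrt T$. Next, we allow nonlinear trade-offs, for which $\lambda_*$ may be infinite, and find the lexicographically smallest regret exponents for Hölder trade-offs. Finally, we give a parameter-free algorithm for every $m$ and show that the price of not knowing $\lambda_*$ depends on the geometry of the arm space. On a doubling space, the zooming constant is multiplied by $(1+\lambda_*)^{\lfloor m/2\rfloor(d_A+2)}$, where $d_A$ is the quasi-Assouad dimension, and this power is optimal. Over general metric spaces, the optimal exponents of $T$ in dimension $d$ are the curves $\max\{b,1-b/(d+1)\}$, $b\in[1/2,1]$. In particular, the parameter-free bound that Xue et al. posed as an open problem is unattainable, even for bounded $\lambda_*$.

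**Keywords:** Lexicographic Bandits, Zooming Dimension, Adaptation, Assouad Dimension

## 1 Introduction

In a bandit problem, a learner chooses arms one at a time and sees only the payoffs of its own choices (Robbins, 1952). Payoffs often have several components of unequal priority, as when a dose is chosen first for safety and then for efficacy. The lexicographic order models this situation by comparing two payoff vectors at the first coordinate where they differ.

Xue et al. (2025) studied this order on a metric space of arms $\mathcal X$ with Lipschitz expected payoffs $\mu=(\mu^1,\dots,\mu^m)$. Let $x_*$ be a lexicographically optimal arm and let $\Delta(x)=\mu(x_*)-\mu(x)$. They measured performance by the general regret
$$R^i(T)=\sum_{t=1}^T\Delta^i(x_t),\qquad i\in[m]=\{1,\dots,m\}.$$
Their **local trade-off** $\lambda_*$ is the least $\lambda\ge0$ such that $-\Delta^i(x)\le\lambda\max_{j<i}\Delta^j(x)$ for all $x$ and all $i\ge2$. Their main result is that the algorithm ADLO, given $\lambda\ge\lambda_*$, has regret $\widetilde O(\Lambda^i(\lambda)T^{(d_z^i+1)/(d_z^i+2)})$.

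This guarantee has three limitations.

**a)** Its exponent treats each objective in isolation, although one objective may rule out arms that look good in another.

**b)** It is vacuous for many smooth problems. If $x_*$ is an interior point at which the payoffs are differentiable and $\nabla\mu^2(x_*)\ne0$, then $\lambda_*=\infty$.

**c)** It requires $\lambda$. Their parameter-free method UCB-ADLO handles only $m=2$, and its stated exponent is $(3d_z^i+4)/(3d_z^i+6)$. They left open whether the rate of ADLO is attainable without knowing $\lambda_*$, and how to handle more than two objectives.

Our contributions address all three points.

- We prove a regret bound that is never larger than that of ADLO and that involves a joint zooming dimension (Theorem 1). A lower bound near each instance shows that this dimension is the right one (Theorem 2).
- The upper bound allows an arbitrary trade-off modulus, which every instance on a compact space has. For the modulus $u^\kappa$, it gives the exponents $1-\kappa^{i-1}/(d+2)$, and these are lexicographically optimal (Theorem 3).
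- We give a parameter-free algorithm for every $m$ (Theorem 4). It attains the optimal power of $\lambda_*$ on each doubling space (Theorem 5) and every optimal curve of exponents over general spaces (Theorem 6). This answers the first open problem negatively and solves the second.

## 2 Preliminaries

This section fixes the model and defines the quantities that appear in our bounds.

### 2.1 Learning Setting

Let $(\mathcal X,\mathcal D)$ be a compact metric space of diameter at most 1, and let $m,T\ge2$. An **instance** is a map $\mu:\mathcal X\to\mathbb R^m$ with 1-Lipschitz coordinates. In round $t\in[T]$, the learner plays $x_t$ and observes $\mu(x_t)$ plus noise whose coordinates are conditionally 1-sub-Gaussian. Our lower bounds use independent $\mathcal N(0,I_m)$ noise.

Inequalities between vectors are coordinatewise. We write $\mathbf 1=(1,\dots,1)$ and $e_1=(1,0,\dots,0)$, and $B(z,r)$ is a closed ball. A set is **$\epsilon$-separated** if its pairwise distances exceed $\epsilon$. Throughout, $h=\lfloor m/2\rfloor$.

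### 2.2 Trade-off Modulus

A **modulus** is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=\omega(0+)=0$. Define
$$\mathcal C_\omega=\Big\{g\in\mathbb R^m \;\Big|\; g^1\ge0,\ \ g^i\ge-\omega\big(\max_{j<i}g^j\big)\text{ for }2\le i\le m\Big\}.$$
An instance **admits** $\omega$ if $\Delta(x)\in\mathcal C_\omega$ for all $x$. We identify a number $\lambda\geq0$ with the modulus $u\mapsto\lambda u$, so an instance admits $\lambda$ exactly when $\lambda\ge\lambda_*$. Three facts follow from the definition.

- **(C1)** If $g\in\mathcal C_\omega$ and $g'\ge g$, then $g'\in\mathcal C_\omega$.
- **(C2)** The first nonzero coordinate of a vector in $\mathcal C_\omega$ is positive. Hence $z$ is optimal whenever $\mu(z)-\mu(x)\in\mathcal C_\omega$ for all $x$.
- **(C3)** If $\omega$ is concave, $g\in\mathcal C_\omega$ and $t\in[0,1]$, then $tg\in\mathcal C_\omega$.

Every instance admits some modulus (Section 7.1). For example, $\mu(x)=(-x^2,x)$ on $[-1/2,1/2]$ admits $\sqrt u$, although $\lambda_*=\infty$. Given $\omega$, put
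$$\psi_1(r)=r,\qquad\psi_i(r)=r+\omega(\psi_{i-1}(r)).$$
For the modulus $\lambda$, this gives $\psi_i(r)=\Lambda^i(\lambda)r$.

### 2.3 Joint Zooming Dimension and Quasi-Assouad Dimension

Let $N_z^i(r)$ be the least number of balls of radius $r/96$ that cover $\{x\mid\psi_i(r/2)<\Delta^i(x)\le\psi_i(r)\}$. For a linear modulus, this is the zooming number of Xue et al. (2025), and $d_z^i$ is its growth exponent. We define the **jointly $r$-optimal region** by
$$\mathcal X_\wedge(r)=\{x\in\mathcal X\mid\Delta^i(x)\le\psi_i(r)\text{ for all }i\in[m]\}.$$
Let $N_\wedge(r)$ be the least number of balls of radius $r/96$ that cover it. The instance has **profile** $(d,Z)$, with $d\ge0$, if $N_\wedge(r)\le Zr^{-d}$ for all $r\in(0,1]$. The **joint zooming dimension** $d_\wedge$ is the infimum of such $d$.

For $F\subseteq\mathcal X$, let $M(F,r)$ be the largest size of an $(r/16)$-separated subset of $F$. A ball of radius $r/96$ contains at most one point of such a subset, so
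$$M(\mathcal X_\wedge(r),r)\le N_\wedge(r).\tag{1}$$

Let $P(z,R,\epsilon)$ be the largest size of an $\epsilon$-separated subset of $B(z,R)$. The space is **doubling** if there are constants $C,a$ such that $P(z,R,\epsilon)\le C(R/\epsilon)^a$ for all $z$ and all $\epsilon\le R$. Its **quasi-Assouad dimension** $d_A$ is then the least $\alpha\ge0$ such that, for every $\eta>0$, some constant $C_\eta$ satisfies
$$P(z,R,\epsilon)\le C_\eta(R/\epsilon)^\alpha\epsilon^{-\eta}\quad\text{for all }z\text{ and }0<\epsilon\le R\le1.\tag{2}$$
The minimum exists because $R/\epsilon\le1/\epsilon$. This is a reformulation of the dimension of Lü and Xi (2016), and we use only the form (2). The cube $[0,1]^D$, which always carries the supremum metric below, has $d_A=D$.

## 3 Related Work

We review the work closest to ours and identify the ideas that we borrow.

### 3.1 Lipschitz Bandits

Kleinberg (2004) established the minimax rate on an interval by hiding a small bump in the payoff function, and all our lower bounds use such bumps. Kleinberg et al. (2008) introduced the zooming dimension, and Bubeck et al. (2011) used the related near-optimality dimension. Our sampling scheme is elimination on successively finer nets, as in Feng et al. (2022). Potfer and Perchet (2026) refined single-objective bounds by also tracking the dimension of the set of maximizers.

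### 3.2 Multiobjective Bandits

Tekin and Turgay (2018) treated two ordered objectives with contexts. Hüyük and Tekin (2021) treated finitely many arms under a priority-based regret.

The closest work is Xue et al. (2025). Our functions $\psi_i$ are a nonlinear form of their error recursion. Their Lemma 5 already controls all objectives at once, although their counting argument uses one objective at a time. For finitely many arms, Xue et al. (2026a) showed that lower-priority objectives can speed up elimination, and the joint dimension is a metric counterpart of that observation. That work and the low-rank extension of Xue et al. (2026b) obtain their $\sqrt T$ bounds with a linear trade-off as input.

### 3.3 Adaptation to Unknown Parameters

Locatelli and Carpentier (2018) showed that bandit algorithms cannot adapt to unknown smoothness at the minimax rate. Hadiji (2019) found the optimal curves of exponents, using an algorithm that takes a regret budget as input. We borrow that budget, the notion of an attainable rate, and the principle that low regret on an easy instance limits exploration. The curves in Theorem 6 are Hadiji's with $d=1/\alpha$, where $\alpha$ is his smoothness exponent. Here they arise although the smoothness is known.

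## 4 Parameter-dependent Lexicographic Lipschitz Bandits

In this section, the learner knows a modulus $\omega$ that the instance admits.

### 4.1 Algorithm

Our method is called Pairwise Elimination under Lexicographic Ordering (PELO). It keeps an arm if, up to estimation error, that arm could be optimal in comparison with every other active arm. Set $L=\lceil512\ln(2mT^2/\delta)\rceil$.

**Algorithm 1** (PELO). *Input:* $\delta\in(0,1)$, $T$ and $\omega$. Set $S_0=\mathcal X$. For $s=0,1,\dots$, do the following until $T$ rounds have been played.

1. Choose a maximal $(2^{-s}/16)$-separated subset $A_s$ of $S_s$. Play each of its arms for $L4^s$ consecutive rounds.
2. For $x\in S_s$, let $f_s(x)$ be the mean payoff vector observed in this stage at a nearest point of $A_s$.
3. Compute
$$F_s(\omega)=\{x\in S_s\mid f_s(x)-f_s(y)+2^{-s-2}\mathbf 1\in\mathcal C_\omega\text{ for all }y\in S_s\}.$$
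Set $S_{s+1}=F_s(\omega)$ if this set is nonempty, and $S_{s+1}=S_s$ otherwise.

**Theorem 1** *Suppose that the instance admits $\omega$, and let*
$$N^i_j=\min\Big\{N_z^i(2^{-j}),\ \max_{0\le s\le j}N_\wedge(2^{-s})\Big\}.$$
*With probability at least $1-\delta$, for all $i\in[m]$ and all integers $J\ge0$, PELO satisfies*
$$R^i(T)\le\psi_i(2^{-J})\,T+\frac{4L}3\sum_{j=0}^{J-1}4^j\,\psi_i(2^{-j})\,N_j^i .$$

**Corollary 1** *Let $\omega(u)=\lambda u^\kappa$ with $\kappa\in(0,1]$. Suppose that the instance has profile $(d,Z)$, or that $N_z^i(r)\le Zr^{-d}$ on $(0,1]$. On the event of Theorem 1,*
$$R^i(T)\le4\Lambda^i(\lambda)\,T\,(LZ/T)^{\kappa^{i-1}/(d+2)}.$$

**Remark 1** Theorem 2 of Xue et al. (2025) bounds the regret of ADLO, for each $r_0\in(0,1)$, by
$$\Lambda^i(\lambda)\Big(r_0T+4608\ln(4mT^2/\delta)\sum_{j\ge0,\ 2^{-j}\ge r_0}2^jN_z^i(2^{-j})\Big).$$
Take the modulus $\lambda$ and the least $J$ with $2^{-J}<r_0$. Then each term in Theorem 1 is at most the corresponding term above.

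The gain can be polynomial. On $[0,1]^m$, let $\mu^i(x)=-|x_i-c_i|$ for an unknown point $c$. Then $\lambda_*=0$ and $d_z^i=m-1$ for every $i$, whereas $d_\wedge=0$. The guarantee improves from $\widetilde O(T^{m/(m+1)})$ to $\widetilde O(\sqrt T)$ on every objective.

### 4.2 Analysis

The following two lemmas do not depend on how $S_{s+1}\subseteq S_s$ is chosen, so they also apply in Section 6.

**Lemma 1** *With probability at least $1-\delta$, we have $\|f_s(x)-\mu(x)\|_\infty\le2^{-s}/8$ for every completed stage $s$ and every $x\in S_s$.*

**Proof.** Fix an objective and an interval of $L4^s$ rounds. By the conditional sub-Gaussian property, the average noise on this interval exceeds $2^{-s}/16$ in absolute value with probability at most $2e^{-L/512}\le\delta/(mT^2)$. Take a union bound over the $m$ objectives and at most $T^2$ intervals. By maximality of $A_s$, replacing $x$ by a nearest point of $A_s$ adds an error of at most $2^{-s}/16$. ■

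**Lemma 2** *Assume the event of Lemma 1. Let $s$ be a completed stage with $x_*\in S_s$, and put $r=2^{-s-1}$.*

*(a) If the instance admits $\omega$, then $x_*\in F_s(\omega)\subseteq\mathcal X_\wedge(r)$.*

*(b) If $\lambda_*<\infty$ and $\mathcal X_\wedge$ is defined with the modulus $\lambda_*$, then for every $\lambda\ge0$,*
$$F_s(\lambda)\subseteq\mathcal X_\wedge(q(\lambda)r),\qquad\text{where }q(\lambda)=2\max\{1,\lambda\}^h.$$

**Proof.** Each estimate has error at most $r/4$. Hence $f_s(x_*)-f_s(y)+\frac r2\mathbf 1\ge\Delta(y)$, and (C1) gives $x_*\in F_s(\omega)$ in part (a).

For two moduli $\omega,\omega'$, define $v_1=\bar v_1=r$ and
$$v_i=r+\omega(\bar v_{i-1}),\qquad\bar v_i=r+\omega'(v_{i-1}).$$
By induction, both sequences are nondecreasing. We claim that if $g\in\mathcal C_{\omega'}$ and $\bar g=r\mathbf 1-g\in\mathcal C_\omega$, then $g^i\le v_i$ and $\bar g^i\le\bar v_i$ for all $i$. This holds for $i=1$ because $g^1,\bar g^1\ge0$. For $i\ge2$, the induction hypothesis gives
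$$g^i=r-\bar g^i\le r+\omega\big(\max_{j<i}\bar g^j\big)\le r+\omega(\bar v_{i-1})=v_i.$$
The bound on $\bar g^i$ is symmetric.

Now let $x\in F_s(\omega)$, for any modulus $\omega$. Taking $y=x_*$ in the filter and using (C1), we get $r\mathbf 1-\Delta(x)\in\mathcal C_\omega$. So the claim applies to $g=\Delta(x)$ whenever the instance admits $\omega'$.

Taking $\omega'=\omega$ gives $v_i=\psi_i(r)$, which proves (a). Taking $\omega=\lambda$ and $\omega'=\lambda_*$ gives
$$v_i=r\sum_{j=0}^{i-1}\lambda^{\lceil j/2\rceil}\lambda_*^{\lfloor j/2\rfloor}\le q(\lambda)\Lambda^i(\lambda_*)\,r,$$
since $\lceil j/2\rceil\le h$ and each power of $\lambda_*$ occurs at most twice. This proves (b). ■

**Proof of Theorem 1.** Assume the event of Lemma 1. We have $S_0=\mathcal X=\mathcal X_\wedge(1)$, so Lemma 2(a) gives $x_*\in S_s\subseteq\mathcal X_\wedge(2^{-s})$ at every stage.

Arms with $\Delta^i\le\psi_i(2^{-J})$ contribute at most $\psi_i(2^{-J})T$. Every other arm lies in one of the sets
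$$Y_j=\{x\mid\psi_i(2^{-j-1})<\Delta^i(x)\le\psi_i(2^{-j})\},\qquad0\le j<J.$$
An arm of $Y_j$ can be played only at a stage $s\le j$. At such a stage, (1) gives $|A_s|\le N_\wedge(2^{-s})$. The set $A_s$ is also $(2^{-j}/16)$-separated, so $|A_s\cap Y_j|\le N_z^i(2^{-j})$. The number of plays in $Y_j$ is therefore at most
$$\sum_{s\le j}L4^sN^i_j\le\tfrac43L4^jN^i_j.$$
Multiplying by $\psi_i(2^{-j})$ and summing over $j$ completes the proof. ■

**Proof of Corollary 1.** Put $\beta=\kappa^{i-1}$ and $\rho=(LZ/T)^{1/(d+2)}$. Since $R^i(T)\le T$, we may assume $\rho<1$. Induction on $i$, using $\Lambda^{i-1}(\lambda)^\kappa\le\Lambda^{i-1}(\lambda)$, gives $\psi_i(r)\le\Lambda^i(\lambda)r^\beta$ for $r\le1$. Either hypothesis gives $N_j^i\le Z2^{jd}$.

Take the least $J$ with $2^{-J}\le\rho$. As $d+2-\beta\ge1$, summing the geometric series in Theorem 1 yields
$$R^i(T)\le\Lambda^i(\lambda)\big(\rho^\beta T+\tfrac83LZ\rho^{\beta-d-2}\big)\le4\Lambda^i(\lambda)\rho^\beta T.\qquad■$$

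## 5 Lower Bounds

We now show that both the joint dimension and the powers $\kappa^{i-1}$ are necessary. Below, $\mathrm E_k$ denotes expectation under the instance $\mu_k$ for an arbitrary fixed algorithm.

**Theorem 2** *Let $\mu_0$ be $\frac14$-Lipschitz and admit $\omega$. Suppose that its region $\{x\mid\Delta(x)\le\epsilon\mathbf 1\}$ contains an $8\epsilon$-separated set of size $K\ge\max\{4,16m\epsilon^2T\}$. Then every algorithm has $\mathrm E[R^1(T)]\ge\epsilon T/2$ on some instance that admits $\omega$ and is uniformly within $2\epsilon$ of $\mu_0$.*

**Remark 2** Suppose that $\mathcal X$ is doubling, the modulus is $\lambda$, and $0<d<d_\wedge$. Then $N_\wedge(r)>r^{-d}$ for arbitrarily small $r$. With $\epsilon=\Lambda^m(\lambda)r$, doubling provides a separated set of size $K=\Omega(\epsilon^{-d})$. Thus regret $\Omega(T^{(d+1)/(d+2)})$ is unavoidable, for infinitely many $T$, in shrinking neighborhoods of each such $\mu_0$.

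**Theorem 3** *Let $\mathcal X=[0,1]^d$ and $\kappa\in(0,1]$. For a sequence of algorithms indexed by $T$, put*
$$\theta_i=\limsup_{T\to\infty}\frac{\ln\max\{1,\sup_\mu\mathrm E[R^i(T)]\}}{\ln T},\qquad\theta_i^*=1-\frac{\kappa^{i-1}}{d+2},$$
*where $\mu$ ranges over the instances that admit $u^\kappa$. Then $\theta_1\ge\theta_1^*$. For $i\ge2$, if $\theta_{i-1}\le\theta_{i-1}^*$, then $\theta_i\ge\theta_i^*$. Consequently, PELO attains the lexicographically smallest vector of exponents.*

The proofs rest on a standard change of measure and on a construction that we reuse in Section 6.

**Lemma 3** *Let $V_1,\dots,V_K$ be disjoint. Suppose that $\mu_k=\mu_0$ outside $V_k$ and that $\|\mu_k(x)-\mu_0(x)\|_2\le\gamma$ for all $x$. Let $n_k$ be the expected number of plays in $V_k$ under $\mu_0$.*

*(a) Every statistic $\Phi\in[0,T]$ satisfies $\mathrm E_k[\Phi]\le\mathrm E_0[\Phi]+T\gamma\sqrt{n_k}/2$.*

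*(b) Let $\phi:\mathcal X\to[0,1]$ equal 1 on every $V_k$, and let $\Phi=\sum_t\phi(x_t)$. Then either $\mathrm E_0[\Phi]\ge\frac14\min\{T,K/\gamma^2\}$, or $\mathrm E_k[T-\Phi]\ge T/2$ for some $k$.*

**Proof.** By the chain rule, the Kullback–Leibler divergence from the law of the history under $\mu_0$ to its law under $\mu_k$ is at most $n_k\gamma^2/2$. Pinsker's inequality gives (a).

Suppose that the first alternative in (b) fails. Then $\mathrm E_0[\Phi]<T/4$. Since $\sum_kn_k\le\mathrm E_0[\Phi]$, some $k$ has $n_k<1/(4\gamma^2)$. Part (a) then gives $\mathrm E_k[\Phi]\le T/2$. ■

**Lemma 4** *Let $\omega_0,\omega_1$ be concave moduli and let $\epsilon>0$. Suppose that $g\in\mathcal C_{\omega_0}$, that $\bar g=\epsilon e_1-g\in\mathcal C_{\omega_1}$, and that $G=\|g\|_\infty>0$. Let $u_1,\dots,u_K$ be $6\epsilon$-separated arms, each at distance at least $3G+3\epsilon$ from an arm $y$. Put $V_k=B(u_k,3\epsilon)$ and $H=\{y\}\cup\bigcup_kV_k$, and define*
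$$\phi(x)=\min\Big\{1,\frac{\mathcal D(x,y)}{3G}\Big\},\qquad w(x)=\frac{\mathcal D(x,H)}3,\qquad b_k(x)=\Big(\epsilon-\frac{\mathcal D(x,u_k)}3\Big)_+.$$
*Then $\mu_0=-\phi g-w\mathbf 1$ is an instance admitting $\omega_0$, and each $\mu_k=\mu_0+b_ke_1$ is an instance admitting $\omega_1$. If $g^i>0$ and $\bar g^j>0$, then*
$$\mathrm E_0[R^i(T)]\ge\frac{g^i}4\min\Big\{T,\frac K{\epsilon^2}\Big\}\qquad\text{or}\qquad\max_{k\in[K]}\mathrm E_k[R^j(T)]\ge\frac{\bar g^jT}2.\tag{3}$$
*The same conclusions hold with $w$ replaced by $0$.*

**Proof.** The functions $\phi g$, $w$ and $b_k$ are $\frac13$-Lipschitz in each coordinate, so all these maps are instances. The balls $V_k$ are disjoint, and on them $\phi=1$ and $w=0$. In particular, $b_k\le\epsilon\phi$. Since $\mu_0(y)=0$ and $\mu_k(u_k)=\bar g$, we have
$$\mu_0(y)-\mu_0=\phi g+w\mathbf 1\ge\phi g,\tag{4}$$
$$\mu_k(u_k)-\mu_k=(1-\phi)\bar g+(\epsilon\phi-b_k)e_1+w\mathbf 1\ge(1-\phi)\bar g.\tag{5}$$
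By (C1)–(C3), the arms $y$ and $u_k$ are optimal in their respective instances, which admit the stated moduli. Moreover, $R^i(T)\ge g^i\Phi$ under $\mu_0$, and $R^j(T)\ge\bar g^j(T-\Phi)$ under $\mu_k$. Lemma 3(b) with $\gamma=\epsilon$ gives (3). ■

**Proof of Theorem 2.** Call the separated arms $u_1,\dots,u_K$. Let $V_k=B(u_k,4\epsilon)$ and
$$\mu_k(x)=\mu_0(x)+\big(2\epsilon-\mathcal D(x,u_k)/2\big)_+\mathbf 1.$$
Inside $V_k$, we have $\mu_k(u_k)-\mu_k(x)\ge\frac14\mathcal D(x,u_k)\mathbf 1\ge0$. Outside $V_k$, this difference equals $\Delta(x)-\Delta(u_k)+2\epsilon\mathbf 1\ge\Delta(x)+\epsilon\mathbf 1$. By (C1) and (C2), the arm $u_k$ is optimal and $\mu_k$ admits $\omega$.

Choose $k$ with $n_k\le T/K$, and let $\Phi$ count the plays in $V_k$. Lemma 3(a) with $\gamma=2\epsilon\sqrt m$ gives $\mathrm E_k[\Phi]\le T/4+T/4$. Each play outside $V_k$ costs at least $\epsilon$ on the first objective. ■

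**Proof of Theorem 3.** Theorem 2 with $\mu_0=0$ and $\epsilon$ a small multiple of $T^{-1/(d+2)}$ gives $\theta_1\ge\theta_1^*$.

Fix $i\ge2$ and $0<a<1/(d+2)$, and let $\epsilon=T^{-a}$. Put $g^1=\epsilon$ if $i$ is odd and $g^1=0$ if $i$ is even. Put
$$g^j=(-1)^{i-j}\epsilon^{\kappa^{j-1}}\quad(2\le j\le i),\qquad g^j=0\quad(j>i).$$
In both $g$ and $\bar g=\epsilon e_1-g$, every negative entry $-\epsilon^{\kappa^{j-1}}$ is preceded by the entry $\epsilon^{\kappa^{j-2}}$. Hence both vectors lie in $\mathcal C_\omega$ for $\omega(u)=u^\kappa$. Also, $g^i=\epsilon^{\kappa^{i-1}}$ and $\bar g^{i-1}=\epsilon^{\kappa^{i-2}}$.

For large $T$, apply Lemma 4 with $j=i-1$, $y=0$ and $K=\Theta(\epsilon^{-d})$ arms in $[1/2,1]^d$. The second alternative in (3) gives regret at least $T^{1-a\kappa^{i-2}}/2$ on objective $i-1$. If $\theta_{i-1}\le\theta_{i-1}^*$, this is impossible for large $T$. The first alternative then gives $\theta_i\ge a(d+2-\kappa^{i-1})$. Letting $a\uparrow1/(d+2)$ yields $\theta_i\ge\theta_i^*$.

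Finally, Corollary 1 with $\delta=1/T$ shows that PELO has $\theta_i\le\theta_i^*$ for all $i$. ■

## 6 Parameter-free Lexicographic Lipschitz Bandits

We now assume that $\lambda_*$ is finite but unknown. In this section, regions and profiles are defined with the modulus $\lambda_*$ of the instance in question.

### 6.1 Algorithm

At each stage, our algorithm uses the most cautious filter that it can afford. For $x\in S_s$, let
$$\ell_s(x)=\min\{\lambda\ge0\mid x\in F_s(\lambda)\},$$
with $\min\emptyset=\infty$. The conditions defining $F_s(\lambda)$ are closed and monotone in $\lambda$, so $F_s(\lambda)=\{x\in S_s\mid\ell_s(x)\le\lambda\}$. Like $f_s$, the function $\ell_s$ takes finitely many values.

Fix a budget $W\ge0$ and put $r=2^{-s-1}$. A finite value $\lambda$ of $\ell_s$ is **affordable** if
$$\frac{q(\lambda)\,L\,M(F_s(\lambda),r)}r\le\max\Big\{W,\ \sqrt{LT\,M\big(F_s(\lambda),q(\lambda)r\big)}\Big\}.\tag{6}$$
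While $x_*$ is active, the left side bounds the regret of the next stage, up to the factor $\Lambda^i(\lambda_*)$. The packing number on the right is an observable lower bound on the unknown joint zooming number at scale $q(\lambda)r$.

**Algorithm 2** (Budgeted PELO). *Input:* $\delta$, $T$ and $W$. Run Algorithm 1 with Step 3 replaced by the following rule.

- If some value of $\ell_s$ is affordable, let $\lambda_s$ be the largest one. Otherwise, let $\lambda_s$ be the smallest value of $\ell_s$.
- Set $S_{s+1}=F_s(\lambda_s)$ if $\lambda_s<\infty$, and $S_{s+1}=S_s$ otherwise.

The algorithm uses neither $\lambda_*$ nor any dimension, and $W=0$ is allowed. Its guarantee involves the local packing bound
$$\Gamma_T(q)=\sup\{P(z,q\epsilon,\epsilon)\mid z\in\mathcal X,\ \epsilon\ge1/T\}.$$

**Theorem 4** *Let the instance have profile $(d,Z)$. Put $\rho=(LZ/T)^{1/(d+2)}$ and $q_*=q(\lambda_*)$. With probability at least $1-\delta$, for all $i\in[m]$, Budgeted PELO satisfies*
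$$\frac{R^i(T)}{\Lambda^i(\lambda_*)}\le(1+\log_4T)\max\{W,\rho T\}+T\min\Big\{\Big(\frac{q_*LZ}W\Big)^{\frac1{d+1}},\ \big(q_*^2\,\Gamma_T(q_*)\big)^{\frac1{d+2}}\rho\Big\}.$$

The next two theorems show that each branch of the minimum is optimal. Call $p\ge0$ an **attainable power** on $\mathcal X$ if some sequence of algorithms, given only $\mathcal X$, $m$ and $T$, has the following property. For every $\eta>0$, there is a constant $C_\eta$ such that
$$\mathrm E[R^i(T)]\le C_\eta T^\eta\,\Lambda^i(\lambda_*)\,\big((1+\lambda_*)^pZ\big)^{\frac1{d+2}}\,T^{\frac{d+1}{d+2}}\tag{7}$$
for all $T$ and $i$, all instances with $\lambda_*<\infty$, and all their profiles $(d,Z)$. By Corollary 1, a learner who is told $\lambda_*$ achieves (7) with $p=0$.

**Theorem 5** *Let $\mathcal X$ be a compact doubling space with at least two points. Then $p$ is attainable on $\mathcal X$ if and only if*
$$p\ge\lfloor m/2\rfloor\,(d_A+2).$$
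*Budgeted PELO with $W=0$ attains this power.*

For general spaces, we allow arbitrary dependence on $\lambda_*$. Call a nondecreasing function $\theta:[0,\infty)\to[0,1]$ an **attainable rate** if, on every compact space, some sequence of algorithms has the following property. For all fixed $d$, $Z$ and $\bar\lambda$, we have $\max_i\mathrm E[R^i(T)]\le T^{\theta(d)+o(1)}$, uniformly over instances with profile $(d,Z)$ and $\lambda_*\le\bar\lambda$.

**Theorem 6** *A rate $\theta$ is attainable if and only if there is $b\in[1/2,1]$ such that*
$$\theta(d)\ge\theta_b(d):=\max\Big\{b,\ 1-\frac b{d+1}\Big\}\quad\text{for all }d\ge0.$$
*Budgeted PELO with $W=T^b$ attains $\theta_b$. The lower bound uses only instances with $\lambda_*\le96$.*

**Remark 3** On doubling spaces, Budgeted PELO has the exponent $(d+1)/(d+2)$ for all $d$ simultaneously. On any space, it has this exponent if it is told $d$ and uses $b=(d+1)/(d+2)$. For comparison, UCB-ADLO is also given a dimension as input. Without knowing $d$, the choice $b=2/3$ gives $\max\{2/3,(3d+1)/(3d+3)\}$, which is below $(3d+4)/(3d+6)$ for every $d>0$. Section 7.2 compares the two notions of dimension involved.

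### 6.2 Analysis

#### 6.2.1 Proof of Theorem 4

We may assume $\rho<1$, and we work on the event of Lemma 1. Define the **cost** of a set of rounds as their regret on objective $i$ divided by $\Lambda^i(\lambda_*)$. At most $1+\log_4T$ stages begin, because stage $s\ge1$ begins only if $L4^{s-1}<T$.

*Stages with $x_*\in S_s$.* We show that each such stage costs at most $\max\{W,\rho T\}$. Put $r=2^{-s}$. The stage lasts at most $\min\{T,LM(S_s,r)/r^2\}$ rounds. If $s\ge1$, then $x_*\in S_{s-1}$, and Lemma 2(a) gives $\ell_{s-1}(x_*)\le\lambda_*$. Hence one of the following two cases applies.

In the first case, $s=0$ or $\lambda_{s-1}\le\lambda_*$. Then $S_s\subseteq\mathcal X_\wedge(r)$ by Lemma 2(a). By (1), the cost is at most $\min\{rT,LZr^{-d-1}\}\le\rho T$.

In the second case, $\lambda_{s-1}$ is affordable. Put $r'=q(\lambda_{s-1})r$. Lemma 2(b) gives $S_s\subseteq\mathcal X_\wedge(r')$, so each round costs at most $r'$. If $r'\le\rho$, the stage costs at most $\rho T$. If $r'>\rho$, then (1) at scale $\min\{1,r'\}$ gives $M(S_s,r')\le Z\rho^{-d}$. By (6), the stage then costs at most
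$$\max\big\{W,\sqrt{LTZ\rho^{-d}}\big\}=\max\{W,\rho T\}.$$

*Stages after $x_*$ is removed.* Suppose that $x_*\in S_\tau\setminus S_{\tau+1}$. Put
$$r=2^{-\tau-1},\qquad\lambda=\ell_\tau(x_*)\le\lambda_*,\qquad F=F_\tau(\lambda),\qquad q=q(\lambda)\le q_*.$$
Since $x_*$ is removed, we have $\lambda_\tau<\lambda$. All later arms therefore lie in $S_{\tau+1}\subseteq F\subseteq\mathcal X_\wedge(r)$, and together they cost at most $rT$.

It remains to bound $r$. The value $\lambda$ is not affordable, since otherwise $\lambda_\tau\ge\lambda$. Also, $M(F,r)\le Zr^{-d}$ by (1). The failure of (6) first gives $qLZr^{-d-1}>W$, and hence
$$r\le(q_*LZ/W)^{1/(d+1)}.$$

For the other branch, note that stage $\tau$ was completed, so $r/16\ge L/(32T)\ge1/T$. The balls of radius $qr/16$ around a maximal $(qr/16)$-separated subset of $F$ cover $F$. It follows that $M(F,r)\le\Gamma_T(q_*)M(F,qr)$. The failure of (6) now gives
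$$\frac{qLM(F,r)}r>\sqrt{\frac{LT\,M(F,r)}{\Gamma_T(q_*)}}.$$
Squaring and using $M(F,r)\le Zr^{-d}$, we obtain $r^{d+2}\le q_*^2\Gamma_T(q_*)\rho^{d+2}$. Adding the costs of all stages proves the theorem. ■

#### 6.2.2 Proof of Theorem 5

By (2), we have $\Gamma_T(q_*)\le C_\eta q_*^{d_A}T^\eta$. Since $q_*\le2(1+\lambda_*)^h$, Theorem 4 with $W=0$ and $\delta=1/T$ gives (7) with $p=h(d_A+2)$.

Conversely, suppose that $p$ is attainable. We deduce a packing bound for every ball of $\mathcal X$. Fix $\eta\in(0,1/4)$ and a doubling exponent $a$. The constants $c_1,c_2,\dots\ge1$ below do not depend on the ball, the scale or the horizon.

*Step 1: the instances.* Let $y_1,y_2$ realize the diameter $\sigma>0$. Given $z\in\mathcal X$ and $0<6\epsilon\le R\le1$, put $G=\sigma R/12$ and $q=G/\epsilon$. If $q<1$, then $P(z,R,6\epsilon)$ is bounded by doubling, so assume $q\ge1$.

Take a largest $6\epsilon$-separated subset of $B(z,R)$. For one choice of $y\in\{y_1,y_2\}$, at least half of its points are at distance at least $\sigma/2\ge3G+3\epsilon$ from $y$. Call these points $u_1,\dots,u_K$, so that $P(z,R,6\epsilon)\le2K$. Put $\lambda=q^{1/h}$ and define vectors of length $m$ by
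$$g=\epsilon\,(0,\lambda,-\lambda,\lambda^2,-\lambda^2,\dots),\qquad\bar g=\epsilon\,(1,-\lambda,\lambda,-\lambda^2,\lambda^2,\dots).$$
Then $g\in\mathcal C_1$, $\bar g=\epsilon e_1-g\in\mathcal C_\lambda$ and $g^{2h}=\|g\|_\infty=G$. Lemma 4 provides an instance $\mu_0$ with $\lambda_*\le1$ and instances $\mu_k$ with $\lambda_*\le\lambda$.

*Step 2: their profiles.* Let $x\in\mathcal X_\wedge(r)$ under $\mu_0$. By (4), we have $w(x)\le r$ and $\phi(x)G\le mr$.

- If $mr<G$, then $\phi(x)<1$, so $x\in B(y,3mr)$.
- If $mr\ge G$, then $R\le12mr/\sigma$ and $\epsilon\le mr$. Moreover, $x\in B(y,3r)\cup B(z,R+3\epsilon+3r)$.

In both cases, two balls of radius $O(r)$ cover the region. By doubling, $\mu_0$ has profile $(0,c_1)$.

Under $\mu_k$, equation (5) gives $\Delta^1=\epsilon-b_k+w$.

- If $r<\epsilon$, then $\mathcal X_\wedge(r)\subseteq B(u_k,3r)$.
- If $r\ge\epsilon$, then $\mathcal X_\wedge(r)\subseteq B(y,3r)\cup\bigcup_lB(u_l,6r)$.

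After enlarging $c_1$, each $\mu_k$ therefore has profile $(0,c_1K)$.

*Step 3: the packing bound.* Applying (7) with $d=0$ gives, for every $T$,
$$\mathrm E_0[R^{2h}(T)]\le c_2T^{1/2+\eta},\qquad\mathrm E_k[R^1(T)]\le c_2T^{1/2+\eta}\sqrt{q^{p/h}K}.$$
Put $Q=GK/\epsilon^2=qK/\epsilon$, and first suppose that $Q>8c_2$. Let $T\ge2$ be the largest integer with $4c_2T^{1/2+\eta}<Q$. Then $Q\le8c_2T^{1/2+\eta}$ and $T\le Q^2$.

Apply (3) with $i=2h$ and $j=1$. By the choice of $T$, we have $\mathrm E_0[R^{2h}(T)]<Q/4$. So either $\mathrm E_0[R^{2h}(T)]\ge GT/4\ge\epsilon T/4$, or $\mathrm E_k[R^1(T)]\ge\epsilon T/2$ for some $k$. In both cases,
$$\epsilon T\le4c_2T^{1/2+\eta}\sqrt{q^{p/h}K}.$$
Consequently,
$$qK=\epsilon Q\le8c_2\,\epsilon T^{1/2+\eta}\le32c_2^2\,T^{2\eta}\sqrt{q^{p/h}K}.$$
Doubling and $q\le1/\epsilon$ give $T\le Q^2\le c_3\epsilon^{-2(a+2)}$. Rearranging, we obtain
$$K\le c_4\,q^{p/h-2}\,\epsilon^{-8(a+2)\eta}.\tag{8}$$
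If $Q\le8c_2$, then $q^2K\le Q^2\le64c_2^2$, so (8) holds as well.

Take $R=1$ and let $\epsilon\to0$ in (8). Since $K\ge1$ and $\eta$ is arbitrary, we get $p/h-2\ge0$. For general $R$, the number $q$ is a fixed multiple of $R/\epsilon$. Thus (8), for all small $\eta$, shows that $\alpha=p/h-2$ satisfies (2). Hence $d_A\le p/h-2$. ■

#### 6.2.3 Proof of Theorem 6

Take $W=T^b$ and $\delta=1/T$ in Theorem 4, and use the first branch of the minimum. This attains $\theta_b$, because $\theta_b(d)\ge(d+1)/(d+2)$ for every $b$.

Conversely, let $\theta$ be attainable and put $b=\theta(0)$. Apply Theorem 2 to four arms at mutual distance 1, with $\mu_0=0$, $\omega=0$ and $\epsilon=(4mT)^{-1/2}$. This gives $b\ge1/2$. Monotonicity gives $\theta(d)\ge b$. It remains to show that $\theta(d)\ge1-b/(d+1)$ for each $d>0$.

*The space.* Let $\mathcal X_d$ consist of a point $o$ and disjoint clusters $U_0,U_1,\dots$ with $|U_n|=\lceil2^{nd}\rceil$. Distinct points of $U_n$ are at distance $2^{-n}/96$. Each point of $U_n$ is at distance $2^{-n}$ from $o$ and from every point of a later cluster. This is a compact ultrametric space.

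The ball $B(o,r/96)$ misses only the clusters with $2^{-n}>r/96$, and these contain $O(r^{-d})$ points. So there is a constant $Z_d$ such that every instance on $\mathcal X_d$ has profile $(d,Z_d)$.

*The instances.* Let $\mu_0^2(x)=-\mathcal D(x,o)$, and let the other coordinates of $\mu_0$ vanish. Then $\lambda_*=0$ and $\mathcal X_\wedge(r)=B(o,r)$. This region consists of $B(o,r/96)$ and at most seven clusters, each of diameter at most $r/96$. Hence $\mu_0$ has profile $(0,8)$, and
$$W_0:=\max\{1,\mathrm E_0[R^2(T)]\}\le T^{b+o(1)}.$$

Let $n$ be the least integer with $2^{n(d+1)}>4W_0$, so that $2^{-n}\ge W_0^{-1/(d+1)}/8$. Put $\epsilon=2^{-n}/96$. For each $u\in U_n$, obtain $\mu_u$ from $\mu_0$ by raising the first coordinate by $\epsilon$ at $u$ alone. This preserves the Lipschitz condition, because all other arms are at distance at least $\epsilon$ from $u$.

Under $\mu_u$, the optimal arm is $u$. Every other arm has $\Delta^1=\epsilon$ and $\Delta^2\ge-2^{-n}=-96\epsilon$. Thus $\lambda_*\le96$.

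*The regret.* Apply Lemma 3(b) with $V_u=\{u\}$, $\gamma=\epsilon$ and $\phi$ the indicator of $U_n$. Its first alternative gives
$$\mathrm E_0[R^2(T)]\ge\tfrac14\min\{2^{-n}T,\ 2^{n(d+1)}\}.$$
By the choice of $n$, this forces $\mathrm E_0[R^2(T)]\ge2^{-n}T/4$. Its second alternative gives $\mathrm E_u[R^1(T)]\ge2^{-n}T/192$ for some $u$.

In either case, some instance with profile $(d,Z_d)$ and $\lambda_*\le96$ has expected regret at least $TW_0^{-1/(d+1)}/1536$ on some objective. Therefore $\theta(d)\ge1-b/(d+1)$. ■

**Remark 4** This construction also applies to the dimensions of Xue et al. (2025), evaluated at $\lambda=\lambda_*$. The instance $\mu_0$ has $d_z^i=0$ for all $i$. Every instance on $\mathcal X_d$ has $d_z^i\le d$, with uniform zooming constants. Regret $\widetilde O(\sqrt T)$ on $\mu_0$ forces the worst-case exponent $(2d+1)/(2d+2)$, which exceeds $(d+1)/(d+2)$. Hence no parameter-free algorithm achieves $\widetilde O(\Lambda^i(\lambda_*)T^{(d_z^i+1)/(d_z^i+2)})$ on all metric spaces.

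## 7 Further Discussion

We comment on the scope of the trade-off modulus and on the two notions of dimension.

### 7.1 Existence of a Modulus

Every instance admits
$$\omega_*(u)=\max\Big\{(-\Delta^i(x))_+\;\Big|\;x\in\mathcal X,\ i\ge2,\ \max_{j<i}\Delta^j(x)\le u\Big\}.$$
To see that this is a modulus, fix $i$ and take arms $x_n$ with $\max_{j<i}\Delta^j(x_n)\to0$. Any limit point $x$ has $\Delta^j(x)\le0$ for all $j<i$. Optimality of $x_*$ forces these gaps to vanish one after another, and then $\Delta^i(x)\ge0$. Compactness now gives $\omega_*(0)=\omega_*(0+)=0$.

By Theorem 1, PELO therefore has sublinear regret on every instance, provided that it is given a modulus which the instance admits.

### 7.2 Joint and Per-objective Dimensions

The dimension $d_\wedge$ is at most the covering dimension of $\mathcal X$. It can exceed $d_z^i$, because the latter ignores all arms with $\Delta^i\le0$.

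On $[0,1]^D$, however, we have $d_\wedge\le d_z^1$ whenever the maximizers of $\mu^1$ form a null set. Indeed, suppose that $N_z^1(r)=O(r^{-d})$ with $d<D$. Summing over dyadic shells shows that $\{\Delta^1\le2r\}$ has volume $O(r^{D-d})$. This set contains the $r$-neighborhood of $\mathcal X_\wedge(r)$, so $N_\wedge(r)=O(r^{-d})$.

Theorem 1 obtains the smaller of the two dimensions. Without knowledge of $\lambda_*$, this is impossible at any polynomial price, even on an interval.

**Proposition 1** *Let $\mathcal X=[0,1]$, $m=3$ and $p\ge0$. No sequence of algorithms satisfies (7) for every instance, every $i$, and every pair $(d,Z)$ such that $N_z^i(r)\le Zr^{-d}$ on $(0,1]$.*

**Proof.** Let $\epsilon=T^{-1/3}$ and $\lambda=T^\zeta$, where $0<\zeta<1/(6p+6)$. For large $T$, apply Lemma 4 with $w=0$, $y=0$, $g=(0,\lambda\epsilon,-\lambda\epsilon)$ and $K=\Theta(1/\epsilon)$ arms in $[1/2,1]$.

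The instance $\mu_0$ has $\lambda_*\le1$ and $N_z^2(r)=O(1/r)$. The guarantee would give $\mathrm E_0[R^2(T)]\le T^{2/3+o(1)}$.

Under $\mu_k$, we have $\lambda_*\le\lambda$ and $\Delta^3(x)=(\lambda\epsilon-x/3)_+$. Each shell of the third objective is thus an interval of length $O(\lambda^2r)$, so $N_z^3(r)=O(\lambda^2)$. The guarantee would give $\mathrm E_k[R^3(T)]\le T^{1/2+(p+1)\zeta+o(1)}=o(T^{2/3})$.

But (3), with $i=2$ and $j=3$, shows that one of these regrets is $\Omega(T^{2/3+\zeta})$. This is a contradiction. ■

## 8 Conclusion and Future Work

We sharpened the regret bound for lexicographic Lipschitz bandits through a joint zooming dimension and extended it to nonlinear trade-offs. For an unknown linear trade-off and any number of objectives, we determined the price of adaptation up to factors $T^{o(1)}$. It is a power of $1+\lambda_*$ on each doubling space, and a power of $T$ over general spaces.

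Three questions remain open. First, our parameter-free results assume $\lambda_*<\infty$, and the optimal rates for an unknown Hölder exponent $\kappa$ are not determined here. Second, Theorem 5 concerns a power $p$ common to all objectives, and unequal powers may permit other compromises. Third, our algorithms use nets and packing numbers, which may be expensive to compute on a general metric space.
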